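# Optimal Potentials Are Not Enough: An Exponential Lower Bound for Energy-Guided Inference of Entropic Barycenter Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-guided solvers for entropic optimal transport (EOT) barycenters first learn dual potentials and then run MCMC to sample the conditional plans. Kolesov et al. bound the statistical and approximation errors of the first stage and leave the second open. We show that the second stage can be exponentially hard even after perfect training. We consider the quadratic cost on $\mathbb R^D$, any fixed number $K\ge3$ of inputs with fixed weights, and regularization $\epsilon=D^{-C}$ for a large constant $C$. We construct strongly log-concave, highly anisotropic inputs for which sampling a conditional plan requires $e^{\Omega(D)}$ queries to the optimal potentials. This holds even if values and gradients are accurate to $e^{-D}$ and the sampler receives $e^{\Omega(D)}$ bits of advice. With fewer queries, the error is $1-o(1)$ in total variation and $\Omega(\sqrt D)$ in Wasserstein distance. Three inputs are necessary: for two log-concave inputs, all conditional plans are log-concave, and the Langevin algorithm samples them in polynomially many steps.

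## 1 Introduction

A barycenter averages probability distributions with respect to a transport cost [2]. Applications often need more than the average itself. They need to carry a new observation $x$ from the $k$-th source to the barycenter. With entropic regularization, this means sampling a conditional plan $\pi_k^*(\cdot|x)$.

Kolesov et al. [1] represent these plans by congruent potentials. They prove that the duality gap equals a weighted KL error of the plans, and that enough data and large enough networks make it small. Samples are then drawn by the unadjusted Langevin algorithm (ULA). Their analysis excludes the error of this last step. They suspect that local minima of the energy cause some of the failures they observe, and they propose better samplers as future work [1, §5.3, §6].

We ask whether their guarantees can be extended to inference. Multimodal data or a complicated cost would make difficulties unsurprising, so we take the quadratic cost and log-concave inputs.

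**Contributions.**

1. For $K\ge3$ strongly log-concave inputs and polynomially small $\epsilon$, we prove that every sampler needs exponentially many finite-precision queries to the optimal potentials in the worst case, even with advice (§4.1). The bound also applies to ULA with exact gradients.
2. For $K=2$ log-concave inputs and every $\epsilon>0$, we prove that the optimal energies are convex, which gives a polynomial guarantee for ULA (§4.2).

**Notations.** A density is *$\alpha$-strongly log-concave* if it equals $e^{-\alpha|x|^2/2}$ times a log-concave function, which may vanish outside a convex set. We write $\mathrm{Ent}$ for differential entropy, identify $\mathbb C$ with $\mathbb R^2$, and take signs coordinatewise, with $\operatorname{sign}0=1$.

## 2 Background

### 2.1 Entropic OT barycenter

Let $\mathbb P_1,\dots,\mathbb P_K$ be absolutely continuous distributions on $\mathbb R^D$ with finite second moments. Let the weights $\lambda_k>0$ sum to one. The EOT barycenter problem of [1], called the Schrödinger barycenter problem in [3], is

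$$\min_{\pi_1,\dots,\pi_K}\ \sum_k\lambda_k\Big\{\mathbb E_{\pi_k}\tfrac12|x-y|^2-\epsilon\,\mathbb E_{x\sim\mathbb P_k}\mathrm{Ent}\big(\pi_k(\cdot|x)\big)\Big\}.\tag{1}$$

The plan $\pi_k$ has first marginal $\mathbb P_k$. All plans share a second marginal with finite second moment, whose optimal value is the barycenter $\mathbb Q^*$. The theory in [1] is stated on compact sets. We work on $\mathbb R^D$, as their ULA iteration does.

### 2.2 Congruent potentials

A potential $f$ defines the distributions

$$\mu_x^f(dy)\propto\exp\Big(\frac{f(y)-\frac12|x-y|^2}{\epsilon}\Big)dy.$$

We call continuous functions $f_1^*,\dots,f_K^*$ of at most quadratic growth *optimal potentials* if:

- they are congruent, that is, $\sum_k\lambda_kf_k^*=0$;
- the plans $\pi_k^*=\mathbb P_k(dx)\,\mu_x^{f_k^*}(dy)$ share a second marginal with finite second moment.

These plans are then the unique solution of (1) (Proposition A.1), so the potentials are unique up to constants. Inference in [1] starts from $\mathcal N(0,I)$ and iterates

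$$y\leftarrow y+\frac{\eta}{2\epsilon}\big(\nabla f_k(y)+x-y\big)+\sqrt\eta\,\mathcal N(0,I).\tag{2}$$

### 2.3 Computational aspects of inference

A *$\Delta$-oracle* takes a point $y$ and returns the values and gradients of all $f_k^*$ at $y$, each with error at most $\Delta$.

> A **$(B,T)$-sampler** for a finite family of instances knows the family. It receives $B$ bits of advice, which may depend arbitrarily on the instance. It then receives a fresh $x\sim\mathbb P_k$, makes $T$ adaptive oracle queries, and outputs a point $\hat y$. Its computation and randomness are unrestricted.

The advice covers anything of that size prepared during training, such as a replay buffer, a learned initialization or an auxiliary generator. Some limit on precision is needed, because one exact real number can identify a member of a finite family.

## 3 Related works

**Barycenter computation.** The solver of [1] extends the energy-guided EOT method of [5]. Chizat and Vaškevičius [4] analyze Langevin sampling inside a barycenter algorithm, with bounds that deteriorate exponentially in the inverse regularization. Altschuler and Boix-Adserà [6] prove that computing Wasserstein barycenters is NP-hard for a growing number of discrete inputs. Their result concerns solving the optimization problem, whereas our sampler is handed its dual solution.

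**Hardness of sampling.** Exponential query bounds are known for general non-log-concave targets [7, 8]. The closest result in spirit is due to Gupta et al. [9], who reduce the inversion of a one-way function to posterior sampling under a multimodal prior. These works choose the target or the prior freely. Our target must be the conditional plan of an exact solution of (1) with log-concave inputs. We know of no earlier lower bound under this constraint.

**Log-concave inputs.** Unregularized barycenters preserve log-concavity on the line [13]. In higher dimension, even two inputs with convex supports can have a barycenter with non-convex support [12]. Regularity for log-concave inputs under a different entropic penalty is studied in [14].

## 4 Limits of energy-guided inference

### 4.1 Three or more inputs

**Theorem 4.1** (Query lower bound [proof in A.2–A.4]). *Fix $K\ge3$ and the weights. There are $c_0,C_0>0$ with the following property. For all sufficiently large $D$ and all $0<\epsilon\le D^{-C_0}$, there is a finite family of instances of (1), each equipped with a $\Delta$-oracle with $\Delta=e^{-1/\sqrt\epsilon}\le e^{-D}$, such that:*

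**(a)** *Every input is absolutely continuous and $\frac14\min_j\lambda_j^2$-strongly log-concave. The inputs and the barycenter have second moments at most $C_0D$. Optimal potentials exist and satisfy $\|\nabla^2f_k^*\|\le C_0$.*

**(b)** *For each instance and each $k$, there are sets $G_k(x)\subset\mathbb R^D$ with*
$$\pi_k^*\{(x,y):y\in G_k(x)\}\ge1-1/D.$$

**(c)** *For each $k$, every $(B,T)$-sampler run on a uniformly random instance satisfies*
$$\Pr\big[\operatorname{dist}(\hat y,G_k(x))\le c_0\sqrt D\big]\le(B+1)(T+1)e^{-c_0D}.$$

The failure therefore occurs at typical $x$, and its size is comparable to the root second moment of the barycenter.

**Corollary 4.2** (Sampling error [proof in A.4]). *In the setting of Theorem 4.1, fix $k$ and a sampler with $(B+1)(T+1)\le e^{c_0D/2}$. On some instance, its output law $\nu_x$ satisfies*

$$\mathbb E_{x\sim\mathbb P_k}\mathrm{TV}\big(\nu_x,\pi_k^*(\cdot|x)\big)\ge1-\frac3D,\qquad\mathbb E_{x\sim\mathbb P_k}W_2^2\big(\nu_x,\pi_k^*(\cdot|x)\big)\ge\frac{c_0^2D}2.$$

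*The same holds for iteration (2) with the exact $\nabla f_k^*$, any $\eta\le1$, and at most $e^{c_0D/2}-1$ steps.*

**Idea of the construction.** Split $y$ into three blocks $(a,b,v)$. Each input is, up to scaling and a slight thickening, the projection of the barycenter onto two blocks. The barycenter concentrates near the surface $a+b=\delta\,m(v)$, where $\delta$ is small and the map $m$ encodes a secret permutation.

The projections onto $(a,v)$ and $(b,v)$ are log-concave because the term $\delta\,m(v)$ is masked by the much larger fluctuations of $a-b$. The projection onto $(a,b)$ is log-concave because $m(v)$ is designed to be Gaussian when $v$ is. Yet sampling $v$ given $(a,b)$ requires approximately inverting the permutation. Most of the proof makes the log-concavity hold everywhere and makes the construction solve (1) exactly.

**Relation to prior works.** Barycenters of projections are studied in [15], and prescribed two-block marginals in [16]. The masking is a form of additive secret sharing. Inverting a permutation with advice is a classical problem [17], and we remove the advice by the multi-instance argument used in [18].

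### 4.2 Two inputs

**Theorem 4.3** (Convex energies [proof in A.5]). *Let $K=2$ and let $\mathbb P_1,\mathbb P_2$ have log-concave densities. For all weights and all $\epsilon>0$, optimal potentials exist, and $V_k(y)=\frac12|y|^2-f_k^*(y)$ is convex with $\lambda_k^{-1}$-Lipschitz gradient. In particular, every conditional plan is log-concave.*

*Run (2) with $f_k^*$ and $\eta\le2\lambda_k\epsilon$, and stop at a uniformly random step in $\{1,\dots,T\}$. The output law $\nu_x$ satisfies*

$$\mathbb E_{x\sim\mathbb P_k}\mathrm{KL}\big(\nu_x\|\pi_k^*(\cdot|x)\big)\le\frac{(1+2\epsilon)D+\sum_j\lambda_j\mathbb E_{\mathbb P_j}|x|^2}{\eta T}+\frac{\eta D}{2\lambda_k\epsilon}.$$

Replacing exact gradients by a $\Delta$-oracle changes the law of the trajectory by at most

$$T\eta\Delta^2/(8\epsilon^2)\tag{3}$$

in KL, by the chain rule for the Gaussian transitions. Hence, at $\epsilon=D^{-C_0}$ and with the moments and precision of Theorem 4.1, two inputs need polynomially many queries and three can need exponentially many.

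**Relation to prior works.** We pair the Brascamp–Lieb and Cramér–Rao inequalities as Chewi and Pooladian do for two-marginal EOT [10]. They assume Hessian bounds for both marginals. Here one marginal is the unknown barycenter, and congruence supplies the missing bound.

## 5 An illustrative example

The mechanism is visible already for $D=3$, $\epsilon=0$ and singular inputs. Take equal weights, and let $\mathbb P_k$ be uniform on the square $\{x:x_k=0,\ \|x\|_1\le\frac32\}$. Let $\Pi_k$ set the $k$-th coordinate to zero. For $x$ in the $k$-th square,

$$|x-y|^2=\tfrac23\big|x-\tfrac32\Pi_ky\big|^2+\tfrac13|x|^2+\big(|y|^2-\tfrac32|\Pi_ky|^2\big).$$

The last bracket sums to zero over $k$. Under the uniform law on the surface $\{\|y\|_1=1\}$, each $\frac32\Pi_ky$ has law $\mathbb P_k$. So the barycenters are exactly the laws with these three projections.

The function $(\|y\|_1-1)^2$ is a sum of functions of at most two coordinates, so it has mean zero under every barycenter. Thus **every barycenter of these three solid squares lies on a hollow octahedron**. Under the uniform one, two coordinates determine the third up to a fair random sign.

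## 6 Potential impact and limitations

**Potential impact.** The guarantees of [1, §4.3] cannot be extended to polynomial-query inference for all strongly log-concave inputs, whichever black-box sampler replaces ULA. For two log-concave inputs, ULA suffices at the optimal potentials.

**Limitations.** The hard inputs have width of order $\epsilon^2$ in some directions, and $C_0$ is not optimized. Well-conditioned inputs remain open, as does constant $\epsilon$ at this scale of the inputs. The lower bound concerns black-box access, and the hard potentials are not claimed to have small neural representations. Theorem 4.3 concerns the optimal potentials and does not bound the cost of training.

## A Proofs

### A.1 Auxiliary statements

We use four published results. In the last three, $\nu\propto e^{-V}$ is a distribution on $\mathbb R^D$.

- **Prékopa** [19]. Marginals of an $\alpha$-strongly log-concave function are $\alpha$-strongly log-concave.
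- **Brascamp–Lieb** [20]. If $V\in C^2$ and $\nabla^2V\succ0$, then $\mathrm{Cov}_\nu\preceq\mathbb E_\nu[(\nabla^2V)^{-1}]$. Every $\alpha$-strongly log-concave law has covariance at most $I/\alpha$.
- **Cramér–Rao** (see [10, Lemma 2]). If $V$ is convex with $L$-Lipschitz gradient, then $\mathrm{Cov}_\nu\succeq I/L$.
- **ULA** [11, Theorem 6]. For such $V$ and $h\le1/L$, iterate $y\leftarrow y-h\nabla V(y)+\sqrt{2h}\,\mathcal N(0,I)$ from $\nu_0$. The average $\bar\nu$ of the laws of iterates $1,\dots,T$ satisfies $\mathrm{KL}(\bar\nu\|\nu)\le W_2^2(\nu_0,\nu)/(2hT)+hLD$.

**Proposition A.1.** *The plans defined by optimal potentials are the unique solution of (1).*

*Proof.* This is the computation behind [1, Theorem 4.2]. Let $Z_k(x)$ normalize $\mu_x^{f_k^*}$. Quadratic growth gives $\log Z_k(x)\ge-C(1+|x|^2)$. Bounding entropy by the second moment gives $\log Z_k(x)\le C(1+\mathbb E_{\pi_k^*}[|y|^2\mid x])$. So $\log Z_k$ is $\mathbb P_k$-integrable.

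For admissible plans with second marginal $\mathbb Q$, the $k$-th brace in (1) equals
$$\mathbb E_{\mathbb Q}f_k^*-\epsilon\,\mathbb E_{\mathbb P_k}\log Z_k+\epsilon\,\mathrm{KL}(\pi_k\|\pi_k^*).$$
The first terms cancel by congruence, and the second terms do not depend on the plans. ∎

**Proposition A.2.** *Let $\nu\propto\exp(-\frac12\langle y-y_0,\Omega(y-y_0)\rangle+F(y))$ on $\mathbb R^D$, where $\Omega\succeq I$ and $F$ is $L$-Lipschitz. Then $\mathbb E_\nu\langle y-y_0,\Omega(y-y_0)\rangle\le2D+L^2$.*

*Proof.* By integration by parts, the left side equals $D+\mathbb E\langle y-y_0,\nabla F\rangle$. This is at most $D+\frac12L^2+\frac12\mathbb E|y-y_0|^2$. Absorb the last term using $\Omega\succeq I$. ∎

### A.2 An energy with three log-concave marginals

Until the end of A.4, let $K=3$ and work in dimension $7n$, with $n$ large. Write

$$y=(a,b,v),\qquad a,b\in\mathbb C^n,\qquad v=(u,z)\in\mathbb R^n\times\mathbb C^n.$$

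Input $k$ has a *view* $y_k'$ and a hidden block $y_k''$:

$$y_1'=(a,b),\ y_1''=v;\qquad y_2'=(b,v),\ y_2''=a;\qquad y_3'=(a,v),\ y_3''=b.$$

The secret is a permutation $\sigma$ of $\{\pm1\}^n$. The symbol $\Lambda$ denotes a bound of the form $Cn^C$ that may change from line to line. It never depends on $\sigma$ or $\epsilon$. In this subsection it is also independent of the small parameter $\delta$.

**Twists.** For $|\tau|\le\frac12$ and $\zeta\in\mathbb C$, set

$$S_\tau(\zeta)=\zeta\exp\Big(\frac{\mathrm i\tau\operatorname{Im}\zeta}{\sqrt{1+|\zeta|^2}}\Big),\qquad h(\zeta)=\frac{\operatorname{Re}\zeta}{\sqrt{1+|\zeta|^2}}.$$

The map $S_\tau$ preserves each circle about the origin and has angular derivative $1+\tau h(\zeta)\ge\frac12$. It is therefore a diffeomorphism of $\mathbb C$ with that Jacobian. For a vector $\tau$, let it act coordinatewise on $\mathbb C^n$.

We use two smooth $[0,1]$-valued cutoffs, obtained by rescaling fixed functions.

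- The radial function $\chi$, used in any dimension, equals $1$ up to radius $6n$ and $0$ beyond radius $7n$.
- The function $t(u)=\prod_j\theta(u_j)$ has $\theta$ even, with $\theta=0$ on $[-n^{-3},n^{-3}]$ and $\theta=1$ outside $(-2n^{-3},2n^{-3})$.

Define

$$m(v)=S^{-1}_{\frac12\chi(v)t(u)\sigma(\operatorname{sign}u)}(z),\qquad g(v)=m(v)-z.$$

Since $t$ vanishes near the coordinate hyperplanes, $g$ is smooth. It is supported in $\{|v|\le7n\}$, and its derivatives up to order three are bounded by $\Lambda$. Also $|m(v)|=|z|$.

**A confining term.** Let $\omega(\cdot)=n^2\omega_0(\cdot/n^2)$, where $\omega_0$ is smooth and convex, vanishes on $[0,1]$, and has slope $1$ on $[2,\infty)$. Put

$$W(y)=\omega(|a|^2+|v|^2)+\omega(|b|^2+|v|^2)+\omega\big(\tfrac14(|a|^2+|b|^2)\big).$$

Let $\omega_a,\omega_b,\omega_{ab}\in[0,1]$ be the slopes of $\omega$ at these three arguments. For any direction $d=(d_a,d_b,d_v)$,

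$$\nabla^2W[d,d]\ge2\omega_a(|d_a|^2+|d_v|^2)+2\omega_b(|d_b|^2+|d_v|^2)+\tfrac12\omega_{ab}(|d_a|^2+|d_b|^2).\tag{4}$$

If $\omega_{ab}>0$, then $\max(|a|^2,|b|^2)>2n^2$, so $\max(\omega_a,\omega_b)=1$. If $|y|\ge4n$, then either $\omega_a=\omega_b=1$ or $\omega_{ab}=1$. Hence

$$\omega_{ab}\le\omega_a+\omega_b\ \text{ everywhere},\qquad\nabla^2W\succeq\tfrac12I\ \text{ for }|y|\ge4n.\tag{5}$$

**The energy.** Set

$$U_0=\tfrac12|y|^2+\frac{|a+b-\delta z|^2}{2\delta^2}+\delta^{-3}W,\qquad U=U_0-\delta^{-1}\big\langle\chi(a)a+\chi(b)b,\ g(v)\big\rangle.$$

Because $|m(v)|=|z|$,

$$U=\tfrac12|y|^2+\frac{|a+b-\delta m(v)|^2}{2\delta^2}+\delta^{-3}W\qquad\text{for }|y|\le6n.\tag{6}$$

**Lemma A.3.** *Let $\delta=n^{-C_1}$ with $C_1$ sufficiently large. Let $\rho\in C^2$ satisfy $|\nabla\rho|,\|\nabla^2\rho\|\le\delta$ everywhere. Then $y_k'\mapsto\int e^{-U-\rho}\,dy_k''$ is $\frac12$-strongly log-concave for $k=1,2,3$.*

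*Proof.* In each case we change the hidden variable so that the integrand becomes $\frac12$-strongly log-concave. Prékopa's theorem then gives the claim. We may assume $\rho(0)=0$.

**Views 2 and 3.** By symmetry, consider integration over $a$. The shear
$$\Phi(y)=(a+\delta\chi(y)g(v),\ b,\ v)$$
satisfies $\|\Phi-\mathrm{id}\|_{C^3}\le\delta\Lambda$, so it is a diffeomorphism in $a$. Its Jacobian is $J=1+\delta\langle\nabla_a\chi(y),g(v)\rangle$. The new energy is $(U+\rho)\circ\Phi-\log J$. The terms $\rho\circ\Phi$ and $\log J$ have Hessians of norm at most $\delta\Lambda$.

For $|y|\le5n$, identity (6) gives

$$U\circ\Phi=\tfrac12|\Phi|^2+\frac{|a+b-\delta z|^2}{2\delta^2}+\delta^{-3}\,W\circ\Phi.$$

The first term has Hessian at least $(1-\delta\Lambda)I$, and the second is convex. For the third, note that $D\Phi$ preserves $d_v$ and that here $D^2\Phi[d,d]=(\delta D^2g[d_v,d_v],0,0)$. By (4), with slopes evaluated at $\Phi(y)$,

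$$\nabla^2(W\circ\Phi)[d,d]\ge\big(2(\omega_a+\omega_b)-\delta\Lambda(\omega_a+\omega_{ab})\big)|d_v|^2.$$

This is nonnegative by (5).

For $|y|\ge5n$, we have $|\Phi(y)|\ge4n$, and $\Phi$ is the identity beyond radius $7n$. So (5) gives $\nabla^2(W\circ\Phi)\succeq(\frac12-\delta\Lambda)I$. The other terms of $U\circ\Phi$ have Hessians of norm at most $\Lambda\delta^{-2}$. The term $\delta^{-3}W\circ\Phi$ dominates them.

**View 1.** We fold all orthants of $u$ onto the convex set $O=\{y:u_j>0\text{ for all }j\}$. For $i\in\{\pm1\}^n$, define on $O$

$$\Phi_i(y)=\big(a,\ b,\ (i_ju_j)_j,\ S_{\frac12\chi(y)t(u)\sigma(i)}(z)\big).$$

This map preserves every $|u_j|$ and $|z_j|$, and hence $\chi(y)$, $t(u)$ and $W$. In polar coordinates it changes each angle of $z$ separately. It therefore maps $O$ bijectively onto the $i$-th open orthant, with Jacobian

$$J_i=\prod_j\big(1+\tfrac12\chi(y)t(u)\sigma(i)_jh(z_j)\big).$$

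Since $\sigma(i)$ runs through all sign vectors,

$$\sum_iJ_i=2^n.\tag{7}$$

Each factor is at least $\frac12$, so the first two derivatives of $J_i$ are bounded by $\Lambda J_i$. The new integrand on $O$ is $\mathcal I=\sum_iJ_i\,e^{-(U+\rho)\circ\Phi_i}$.

For $|y|\le5n$, the map $m$ undoes the twist, so (6) gives $U\circ\Phi_i=U_0$. By (7),

$$\mathcal I=2^ne^{-U_0}\Big(1+2^{-n}\sum_iJ_i\big(e^{-\rho\circ\Phi_i}-1\big)\Big).$$

By (7) again, the bracket is within $\delta\Lambda$ of $1$ in $C^2$. As $\nabla^2U_0\succeq I$, we obtain $-\nabla^2\log\mathcal I\succeq(1-\delta\Lambda)I$.

For $|y|\ge5n$, write $\mathcal I=e^{-U_0}\sum_ie^{-F_i}$, where
$$F_i=(U\circ\Phi_i-U_0)+\rho\circ\Phi_i-\log J_i.$$
If $\Phi_i(y)=(a,b,\tilde v)$ with $\tilde v=(\tilde u,\tilde z)$, then

$$U\circ\Phi_i-U_0=-\delta^{-1}\langle a+b,\tilde z-z\rangle-\delta^{-1}\langle\chi(a)a+\chi(b)b,\ g(\tilde v)\rangle.$$

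Beyond radius $7n$, the first term vanishes and $\Phi_i$ is a linear isometry. So the first two derivatives of $F_i$ are bounded by $\Lambda/\delta$ throughout $O$. The Hessian of $-\log\sum_ie^{-F_i}$ is a weighted mean of the $\nabla^2F_i$ minus a covariance of the $\nabla F_i$. It is therefore at least $-\Lambda\delta^{-2}I$. This is dominated by $\nabla^2U_0\succeq\frac12\delta^{-3}I$. ∎

Fix such a $\delta$. By (5), $W\ge n^2$ for $|y|\ge6n$. Enlarging $C_1$ if needed, we also have

$$U(y)-\delta|y|\ge\tfrac14|y|^2+\delta^{-2}\qquad\text{for }|y|\ge6n.\tag{8}$$

From now on, $\Lambda$ may depend on $C_1$.

### A.3 An exact barycenter instance

On $[0,\infty)$, the function $\omega$ is affine outside a compact set. So, up to an additive constant,

$$U(y)=\tfrac12\langle y,My\rangle-\sum_k\lambda_kr_k(y_k').$$

Here $I\preceq M\preceq\Lambda I$, and $M$ does not depend on $\sigma$. Each $r_k$ is supported in a ball of radius $\Lambda$ and has $C^3$ norm at most $\Lambda$. The function $r_1$ comes only from the third term of $W$, so it is radial and independent of $\sigma$.

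Split $\langle y,My\rangle=\sum_k\lambda_k\langle y_k',M_ky_k'\rangle$ with symmetric $M_k$ of norm at most $\Lambda$, taking $\lambda_1M_1$ to be the whole $(a,b)$ block of $M$. Let $\epsilon\le n^{-C_2}$ with $C_2$ sufficiently large, and put

$$A_k=\frac{I}{2\lambda_k}-\epsilon M_k.$$

Then $\frac14I\preceq A_k\preceq\lambda_k^{-1}I$. Each block belongs to two views, so

$$\sum_k\lambda_k\langle y_k',A_ky_k'\rangle=|y|^2-\epsilon\langle y,My\rangle.\tag{9}$$

Let $N_k\sim\mathcal N(0,\epsilon A_k^{-1})$. On the hidden block, let $\beta_k$ be the probability density proportional to $e^{-|s|^2/(2\epsilon^2)}\mathbf 1\{|s|\le\epsilon\}$. Define

$$\bar r_k(y')=\log\mathbb E\,e^{r_k(y'+N_k)},\qquad\ell_k(y'')=\log\int e^{\langle s,y''\rangle}\beta_k(s)\,ds,$$

$$\psi_k(y)=\tfrac12\langle y_k',A_ky_k'\rangle+\epsilon\bar r_k(y_k')+\epsilon\ell_k(y_k''),\qquad f_k^*=\sum_j\lambda_j\psi_j-\psi_k.$$

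The increment $r_k(y'+N_k)-r_k(y')$ and its first two derivatives in $y'$ are bounded by $\Lambda|N_k|$. The gradient and Hessian of $\ell_k$ are a mean and a covariance of $s$. Therefore

$$\|\bar r_k-r_k\|_{C^2}\le\Lambda\sqrt\epsilon,\qquad|\nabla\ell_k|\le\epsilon,\qquad\|\nabla^2\ell_k\|\le\epsilon^2.\tag{10}$$

In particular, $\|\nabla^2f_k^*\|$ is bounded by a constant.

Let $\mathbb Q^*$ have density $q\propto\exp\big((\sum_j\lambda_j\psi_j-\frac12|y|^2)/\epsilon\big)$. By (9) and (10),

$$q\propto e^{-U-\rho},\qquad\rho(0)=0,\qquad|\nabla\rho|,\|\nabla^2\rho\|\le\Lambda\sqrt\epsilon.\tag{11}$$

To define $\pi_k^*$, draw $y\sim\mathbb Q^*$. Given $y$, draw $\xi$ and $s$ independently, with densities

$$e^{r_k(\xi)-\bar r_k(y_k')}\,\mathcal N(\xi;\,y_k',\epsilon A_k^{-1})\qquad\text{and}\qquad e^{\langle s,y_k''\rangle-\ell_k(y_k'')}\beta_k(s).\tag{12}$$

Let $x$ have view $A_k\xi$ and hidden block $\epsilon s$. Let $\pi_k^*$ be the law of $(x,y)$ and $\mathbb P_k$ the law of $x$.

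As a function of $y$, the product of the densities in (12) is proportional to $\exp((\langle x,y\rangle-\psi_k(y))/\epsilon)$. Bayes' rule gives $\pi_k^*(\cdot|x)=\mu_x^{f_k^*}$. The $f_k^*$ are congruent, and all plans have second marginal $\mathbb Q^*$. So these are exactly the optimal potentials and plans for the inputs $\mathbb P_k$.

**Lemma A.4.** *Each $\mathbb P_k$ is $\lambda_k^2/4$-strongly log-concave.*

*Proof.* Drop the index $k$. Let $p(\xi,s)$ be the density of $(\xi,s)$, whose support is the convex set $\{|s|\le\epsilon\}$. Let $\nu$ be the law of $y$ given $(\xi,s)$. Differentiation gives

$$-\nabla^2\log p=\begin{pmatrix}A/\epsilon-\nabla^2r(\xi)&0\\0&\epsilon^{-2}I\end{pmatrix}-\mathrm{Cov}_\nu\begin{pmatrix}Ay'/\epsilon\\y''\end{pmatrix}.\tag{13}$$

*Step 1: localization.* The law $\nu$ has the form in Proposition A.2 with $L\le\Lambda$. Its quadratic part is
$$\tfrac12\langle y,My\rangle+\tfrac1{2\epsilon}\langle y'-\xi,A(y'-\xi)\rangle.$$
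Comparing the minimizer $y_0$ with the point $(y',y'')=(\xi,0)$ shows that $|y_0'-\xi|^2\le\epsilon\Lambda|\xi|^2$. The proposition then yields

$$\mathrm{Cov}_\nu(y'')\preceq\Lambda I,\qquad\mathbb E_\nu|y'-\xi|\le\Lambda\sqrt\epsilon\,(1+|\xi|).$$

The function $\nabla^2r$ is bounded, Lipschitz and supported in a ball, all with constants at most $\Lambda$. Hence
$$\|\nabla^2r(y')-\nabla^2r(\xi)\|\le\Lambda\,\frac{|y'-\xi|}{1+|\xi|}.$$
Indeed, when $\xi$ is far from the support, the left side vanishes unless $|y'-\xi|\ge(1+|\xi|)/2$. Together with (10), this gives

$$\|\mathbb E_\nu\nabla^2\bar r(y')-\nabla^2r(\xi)\|\le\Lambda\sqrt\epsilon\qquad\text{for all }(\xi,s).\tag{14}$$

*Step 2: covariance of the view.* Under $\nu$, the density of $y'$ is proportional to

$$e^{-\langle y'-\xi,A(y'-\xi)\rangle/(2\epsilon)-\bar r(y')}\int e^{-U-\rho-\ell(y'')+\langle s,y''\rangle}\,dy''.$$

By (10), (11) and $|s|\le\epsilon$, Lemma A.3 applies to the integral. So the negative log-density has Hessian at least $X+H$, where $X=A/\epsilon$ and $H=\nabla^2\bar r(y')+\frac12I$. We have

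$$X(X+H)^{-1}X=X-H+H(X+H)^{-1}H\preceq X-H+\epsilon\Lambda I.$$

The Brascamp–Lieb inequality and (14) now give

$$\mathrm{Cov}_\nu(Ay'/\epsilon)\preceq A/\epsilon-\nabla^2r(\xi)-\big(\tfrac12-\Lambda\sqrt\epsilon\big)I.$$

*Step 3: cross terms.* By Cauchy–Schwarz, the covariance in (13) is at most the block-diagonal matrix with blocks
$$(1+\epsilon^{3/2})\,\mathrm{Cov}_\nu(Ay'/\epsilon)\qquad\text{and}\qquad(1+\epsilon^{-3/2})\,\mathrm{Cov}_\nu(y'').$$
Consequently,

$$-\nabla^2\log p\succeq\operatorname{diag}\big((\tfrac12-\Lambda\sqrt\epsilon)I,\ (\epsilon^{-2}-\Lambda\epsilon^{-3/2})I\big)\succeq\tfrac14I.$$

The invertible linear map $(\xi,s)\mapsto x$ has norm at most $1/\lambda_k$, which proves the lemma. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

**Step 1: one query reads one entry of $\sigma$.** At a query point $y$, the oracle evaluates the formulas for $f_k^*$ and $\nabla f_k^*$ with $\sigma$ replaced by the constant table with value $\sigma(\operatorname{sign}u)$. The bounds on $r_k$ hold for this table too.

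The true and modified $r_k$ agree within distance $n^{-3}$ of $y_k'$, because any point there with a different sign pattern has $t=0$. Both functions and their gradients are bounded by $\Lambda$. So the errors in $\bar r_k$ and $\nabla\bar r_k$ are at most

$$e^{\Lambda}\Pr(|N_k|\ge n^{-3})\le\exp\big(\Lambda-n^{-6}/(16\epsilon)\big)\le e^{-2/\sqrt\epsilon}.$$

The errors in $f_k^*$ and $\nabla f_k^*$ are no larger.

**Step 2: a reference law.** Put $w=(a+b)/\delta$. Let $\mathbb Q_0$ be the law of $y$ under which

$$v\sim\mathcal N(0,I),\qquad a-b\sim\mathcal N(0,2I),\qquad w-m(v)\sim\mathcal N(0,I)$$

are independent. Its energy is $U_1=\frac12|v|^2+\frac14|a-b|^2+\frac12|w-m(v)|^2$. By (6),
$$U-U_1=\tfrac14\delta^2|w|^2+\delta^{-3}W\ge0\qquad\text{for }|y|\le6n.$$
This difference is $o(1)$ on $\{|y|\le n,\ |w|\le n\}$, a set of $\mathbb Q_0$-probability $1-o(1)$. Also $\rho=o(1)$ on $\{|y|\le6n\}$. Outside that ball, use (8) and $\int e^{-U_1}dy\ge(\delta/C)^{2n}$. We obtain

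$$\frac{d\mathbb Q^*}{d\mathbb Q_0}\le2\ \text{ on }\{|y|\le6n\},\qquad\int_{|y|>6n}(1+|y|^2)\,d\mathbb Q^*\le e^{-n}.\tag{15}$$

Proposition A.2, applied to (12), gives

$$\mathbb E\big[|\xi-y_k'|^2\mid y\big]\le\epsilon\Lambda.\tag{16}$$

By (15) and (16), $\mathbb Q^*$ and all $\mathbb P_k$ have second moments $O(n)$. Together with A.3, this proves (a).

**Step 3: the first input reveals almost nothing.** Under $\mathbb Q_0$, condition on all $|u_j|$ and $|z_j|$ and on $\operatorname{sign}u=i$. The angles of $m=m(v)$ then have density
$$\prod_j\big(1+\tfrac12\chi(v)t(u)\sigma(i)_jh(m_j)\big)$$
relative to the uniform law. As in (7), its average over $i$ is $1$. So $m(v)\sim\mathcal N(0,I)$ and $w\sim\mathcal N(0,2I)$, whatever $\sigma$ is.

Define a law $\mathbb P_0$ for $x$ as follows. Draw $(a,b)$ from $\mathbb Q_0$, draw $\xi$ by (12) with $k=1$, and draw $s\sim\beta_1$ independently. This law does not depend on $\sigma$. On $\{|y|\le6n\}$, the factor multiplying $\beta_1$ in (12) is at most $2$. By (15),

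$$\mathbb E_{\mathbb P_1}F\le4\,\mathbb E_{\mathbb P_0}F+e^{-n}\qquad\text{for every measurable }0\le F\le1.\tag{17}$$

Recover $\xi=(\xi_a,\xi_b)$ from $x$, and set $e(x)=\operatorname{sign}\operatorname{Re}(\xi_a+\xi_b)$. The reference law of $(a,b)$, the function $r_1$ and the quadratic form of $A_1$ are invariant under each flip $(a_j,b_j)\mapsto(-a_j,-b_j)$. Hence $e(x)$ is uniform on $\{\pm1\}^n$ under $\mathbb P_0$.

**Step 4: a true sample approximately inverts $\sigma$.** For independent $\zeta,\zeta'\sim\mathcal N(0,I_2)$, let

$$\kappa=\tfrac14\,\mathbb E\big[h(\zeta)\operatorname{sign}\operatorname{Re}(\zeta+\zeta')\big].$$

This absolute constant is positive, because the conditional mean of the sign given $\zeta$ has the sign of $h(\zeta)$.

Under $\mathbb Q_0$, we have $t(u)=1$ with probability at least $1-2n^{-2}$. Replacing $\chi(v)$ by $1$ changes $m(v)$ with probability at most $e^{-n}$. Make this replacement and condition on a value of $u$ with $t(u)=1$ and $\operatorname{sign}u=i$. The $m_j$ are then independent, with densities $1+\frac12\sigma(i)_jh$ relative to $\mathcal N(0,I_2)$. So the variables $\sigma(i)_j\operatorname{sign}\operatorname{Re}w_j$ are independent with mean $2\kappa$. By Hoeffding's inequality, their sum is at least $\kappa n$ except with probability $e^{-\kappa^2n/2}$.

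Moreover, $\min_j|\operatorname{Re}w_j|>n^{-3}$ with $\mathbb Q_0$-probability at least $1-n^{-2}$. By (16), $|\xi-y_1'|<\delta n^{-3}/2$ except with probability $\epsilon\Lambda$. On these two events, $e(x)=\operatorname{sign}\operatorname{Re}w$.

Choose a constant $\gamma>0$ so that Hamming balls of radius $\gamma n$ have at most $e^{\kappa^2n/8}$ points. Define

$$G(x)=\Big\{y:\ \langle\sigma(\operatorname{sign}u),e(x)\rangle\ge\kappa n,\quad\#\{j:|u_j|\le\gamma/4\}\le\gamma n/2\Big\}.$$

The second condition fails with exponentially small $\mathbb Q_0$-probability, again by Hoeffding's inequality. By (15),
$$\pi_1^*\{y\in G(x)\}\ge1-O(n^{-2}).$$
This proves (b) for $k=1$.

**Step 5: the search bound.** Call $i$ *good* if $\langle\sigma(i),e(x)\rangle\ge\kappa n$. Suppose the output satisfies
$$\operatorname{dist}(\hat y,G(x))<\tfrac\gamma4\sqrt{\gamma n/2}.\tag{18}$$
Take $y\in G(x)$ within this distance. Fewer than $\gamma n/2$ coordinates with $|u_j|>\gamma/4$ can have a different sign in $\hat u$. So $\operatorname{sign}\hat u$ is within Hamming distance $\gamma n$ of a good index.

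Let the sampler finish by reading $\sigma$ on the Hamming ball of that radius around $\operatorname{sign}\hat u$. By Step 1, it reads at most $T'=(T+1)e^{\kappa^2n/8}$ entries in total. Say that it *wins* if one of them is good. Then (18) implies a win.

Let $\sigma$ be uniform, and first take $x\sim\mathbb P_0$. For a fixed advice string $\alpha$, let $p_\alpha(\sigma)$ be the probability of winning. Put $p=e^{-\kappa^2n/2}$ and $J=B+1$. We claim that

$$\mathbb E_\sigma\,p_\alpha(\sigma)^J\le(3JT'p)^J.\tag{19}$$

This is trivial if $JT'>2^{n-1}$. Otherwise, note that the left side is the probability of winning $J$ rounds with the same $\sigma$ and independent inputs and coins. Condition on the earlier rounds, which reveal at most $JT'$ entries.

- The new $e(x)$ is uniform. So some previously revealed entry is good with probability at most $JT'p$.
- Each newly read value is uniform among at least $2^{n-1}$ unused values, of which at most $p2^n$ are good. So some new entry is good with probability at most $2T'p$.

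Each round is thus won with conditional probability at most $3JT'p$, which proves (19). For advice that depends on $\sigma$, it follows that

$$\mathbb E_\sigma\max_\alpha p_\alpha(\sigma)\le\Big(\sum_{\alpha\in\{0,1\}^B}\mathbb E_\sigma\,p_\alpha(\sigma)^J\Big)^{1/J}\le6JT'p.$$

By (17), for $x\sim\mathbb P_1$ the event (18) has probability at most

$$24(B+1)(T+1)e^{-3\kappa^2n/8}+e^{-n}.$$

This proves (c) for $k=1$.

**Step 6: all $K$, $k$ and $D$.** Divide the $K$ indices into three nonempty groups. Apply the construction with the total weights of the groups, giving all members of a group the same input and potential.

Let $n=\lfloor D/21\rfloor$. Take the Cartesian product of three such instances with independent secrets, rotating the roles so that each group holds view 1 in one factor. On the remaining coordinates, use standard Gaussian inputs and zero potentials. The sums of the potentials are optimal for the product, and (a) is preserved. The oracle errors add up to less than $e^{-1/\sqrt\epsilon}$.

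Define $G_k$ using the factor in which $k$ holds view 1. Once the other two secrets are fixed, the sampler can simulate the remaining coordinates of $x$ and their oracles. So Steps 4 and 5 give (b) and (c) for small enough $c_0$ and large enough $C_0$. ∎

*Proof of Corollary 4.2.* By (c), some instance has $\Pr[\operatorname{dist}(\hat y,G_k(x))\le c_0\sqrt D]\le e^{-c_0D/2}$. Couple $\hat y$ in any way with a sample $y$ of $\pi_k^*(\cdot|x)$. By (b), $|\hat y-y|>c_0\sqrt D$ with probability at least $1-2/D$. Both bounds follow.

Iteration (2) run with the oracle is a $(0,T)$-sampler. By (3) and Pinsker's inequality, using exact gradients changes its output law by less than $1/D$ in total variation. ∎

### A.5 Proof of Theorem 4.3

**Bounded supports.** Suppose both inputs lie in the ball of radius $R$. Let $\mathcal K$ be the set of pairs $(\psi_1,\psi_2)$ of convex $R$-Lipschitz functions such that $\psi_k(0)=0$ and $|y|^2/(2\lambda_k)-\psi_k$ is convex. This set is convex and is compact for locally uniform convergence.

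For such a pair, put $f_k=\lambda_1\psi_1+\lambda_2\psi_2-\psi_k$ and $V_k=\frac12|y|^2-f_k$. Then

$$V_1=\big(\tfrac12|y|^2-\lambda_2\psi_2\big)+\lambda_2\psi_1$$

is convex, and so is $V_2$ by symmetry. Congruence gives $\lambda_1V_1+\lambda_2V_2=\frac12|y|^2$, so $\nabla V_k$ is $\lambda_k^{-1}$-Lipschitz. Define

$$\varphi_k(x)=\epsilon\log\int e^{(\langle x,y\rangle-V_k(y))/\epsilon}dy,\qquad\psi_k^+(y)=\epsilon\log\int e^{(\langle x,y\rangle-\varphi_k(x))/\epsilon}d\mathbb P_k(x)+\text{const},$$

with the constant chosen so that $\psi_k^+(0)=0$.

Each Hessian is $\epsilon^{-1}$ times the covariance of the corresponding normalized integrand. The Cramér–Rao inequality gives $\nabla^2\varphi_k\succeq\lambda_kI$. Since $\mathbb P_k$ is log-concave, the measure in the second integral is $\lambda_k/\epsilon$-strongly log-concave. The Brascamp–Lieb inequality then gives $0\preceq\nabla^2\psi_k^+\preceq\lambda_k^{-1}I$. Also $|\nabla\psi_k^+|\le R$.

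Thus $\psi\mapsto\psi^+$ maps $\mathcal K$ into itself. It is continuous by dominated convergence, so it has a fixed point by the Schauder–Tychonoff theorem. At that point, the second marginal of $\mathbb P_k(dx)\mu_x^{f_k}(dy)$ is proportional to

$$e^{(\psi_k-V_k)/\epsilon}=e^{(\lambda_1\psi_1+\lambda_2\psi_2-|y|^2/2)/\epsilon}.$$

This does not depend on $k$ and has Gaussian tails. So the $f_k$ are optimal.

**Moments.** Integration by parts under $\pi_k^*$ gives
$$\mathbb E\nabla V_k(y)=\mathbb Ex,\qquad\mathbb E\langle y,\nabla V_k(y)-x\rangle=\epsilon D.$$
Average the second identity with weights $\lambda_k$. Using $\sum_k\lambda_k\nabla V_k(y)=y$ and $2\langle x,y\rangle\le|x|^2+|y|^2$, we get the first bound below. The second follows from the first identity and the Lipschitz bound on $\nabla V_k$.

$$\mathbb E_{\mathbb Q^*}|y|^2\le\sum_k\lambda_k\mathbb E_{\mathbb P_k}|x|^2+2\epsilon D,\qquad|\nabla V_k(0)|\le\mathbb E_{\mathbb P_k}|x|+\lambda_k^{-1}\mathbb E_{\mathbb Q^*}|y|.\tag{20}$$

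**General supports.** Condition the inputs on growing balls, which preserves log-concavity. By (20), along a subsequence the plans converge weakly, and the $V_k$ converge locally uniformly together with their gradients. The limit plans $\pi_k^*$ have first marginals $\mathbb P_k$ and a common second marginal satisfying (20). Congruence, convexity and the Lipschitz bounds pass to the limit. So does the identity

$$\int\big[\epsilon\nabla_yF+(x-\nabla V_k(y))F\big]\,d\pi_k^*=0,\qquad F\in C_c^1(\mathbb R^{2D}).$$

It says that, for almost every $x$, the measure $e^{(V_k(y)-\langle x,y\rangle)/\epsilon}\pi_k^*(dy|x)$ has zero distributional gradient. That measure is therefore a multiple of Lebesgue measure. Hence $\pi_k^*(\cdot|x)=\mu_x^{f_k^*}$ with $f_k^*=\frac12|y|^2-V_k$, and these potentials are optimal.

**Sampling.** Apply the ULA bound of A.1 to $V=(V_k-\langle x,\cdot\rangle)/\epsilon$, with $L=1/(\lambda_k\epsilon)$ and $h=\eta/2$. The independent coupling gives
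$$W_2^2\big(\mathcal N(0,I),\pi_k^*(\cdot|x)\big)\le D+\mathbb E[|y|^2\mid x].$$
Averaging over $x$ and using (20) completes the proof. ∎
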